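# THE TIGHT CONVEX RELAXATION OF THE PLANAR POTTS MODEL AT NEARLY LINEAR COST IN THE NUMBER OF LABELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tight convex relaxation of the Potts model with $n$ labels restricts the flow at each image point by $n(n-1)/2$ inequalities. Its energy is defined implicitly, and the projection onto its constraint set is the main cost of the algorithms that use it. We show that for two-dimensional images neither requires quadratic work. First, the relaxed length element is half the least perimeter of a centrally symmetric convex set containing the polygon whose edges are the label gradients. Second, in any weighted Euclidean norm of the accumulated flows (the partial sums of the layer flows), the projection can be computed to accuracy $\varepsilon$ with $n\log^{O(1)}(nU/\varepsilon)$ expected real operations. Here $U$ bounds the input, the weights and their reciprocals. Third, combining this projection with a regularizer of Sherman, we solve the discretized relaxation on $N$ pixels with $Nn/\varepsilon$ expected operations, up to logarithmic factors. The duality gap reached is $\varepsilon\alpha$ per pixel, where $\alpha$ is the regularization weight. In a fixed dimension $m\ge3$ the last bound holds with an additional term $N(\log n/\varepsilon)^{O(m)}$.

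**Key words.** image segmentation, Potts model, continuous max-flow, convex relaxation, projection

**AMS subject classifications.** 68U10, 90C25, 52A10, 68W20

## 1. Introduction

Many labeling problems in image processing ask for a partition of a domain $\Omega\subset\mathbb R^m$ which fits the data and has short interfaces. The basic example is the Potts model

$$\min_{\{\Omega_i\}_{i=1}^n}\ \sum_{i=1}^n\int_{\Omega_i}\rho_i\,dx+\frac\alpha2\sum_{i=1}^n|\partial\Omega_i\cap\Omega| ,\qquad n\ge 2, \tag{1.1}$$

where $\rho_i(x)$ is the cost of label $i$ at $x$. Its discrete counterpart is NP-hard, and one usually solves a convex relaxation instead.

### 1.1. Convex relaxations of the Potts model

The simplest relaxation [19] has one flow constraint for each label. The relaxation of Chambolle, Cremers, Pock and Bischof [5, 13], which is related to the paired calibrations of Lawlor and Morgan [9], is tighter. It is the local convex envelope of the interface length, and we call it the *tight relaxation*. It has one constraint for each pair of labels.

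Bae, Yuan, Tai and Boykov [3] wrote the tight relaxation as a max-flow problem in a continuous version of Ishikawa's layered network [7]. They identified the quadratic number of constraints, and the projection onto them, as its main computational drawback.

### 1.2. Treatment of the flow constraints

In [5, 11, 13] the projection is approximated by Dykstra's iteration, which visits all pairs of labels in every sweep. Lellmann, Breitenreicher and Schnörr [10] avoid the inner iteration by adding variables for the individual constraints. In [3] the layers are projected one at a time, at a cost of $O(n^3)$ per sweep, and a faster projection is listed as future work. The relation to discrete linear programming relaxations is studied in [20].

To our knowledge, all published methods for the exact isotropic constraints need at least of order $n^2$ operations per pixel and iteration in the worst case. Replacing the Euclidean disc by a regular $2k$-gon leaves $O(nk)$ constraints. It also introduces a metrication error of order $k^{-2}$, so the cost becomes polynomial in the inverse accuracy.

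### 1.3. Motivations and contributions

We ask whether the tight relaxation is inherently more expensive than the simple one. For planar images the quadratic cost can be removed. The contributions are the following.

- For $m=2$ we give a geometric formula for the relaxed length element (Theorem 3.1). Its evaluation reduces to one sort and a convex minimization in two variables.
- For $m=2$ we compute the projection with an expected number of operations which is nearly linear in $n$ and polylogarithmic in the accuracy (Theorem 4.1). This is the main result, and it is optimal up to logarithmic factors because the input must be read. The norm is any weighted Euclidean norm of the accumulated flows (2.2). For the Euclidean norm of the layer flows themselves we obtain only a nearly quadratic bound (Remark 4.8).
- For $m=2$ we solve the whole discretized relaxation to additive accuracy $\varepsilon$, in a natural normalization, with $1/\varepsilon$ times a nearly linear number of operations (Theorem 5.1). For $m\geq3$ there is an additional term polynomial in $(\log n)/\varepsilon$ per pixel.

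Arithmetic operations, comparisons and elementary functions of real numbers are counted at unit cost. The results concern the relaxation, not the non-convex problem (1.1). They are complexity bounds: constants are not optimized and no experiments are reported.

## 2. Related Works

### 2.1. Revisiting the layered max-flow model

The model of [3, Section 5] has scalar flows $p_1,\dots,p_n$ between the layers, and spatial flows $q_1,\dots,q_{n-1}$ with no flux through $\partial\Omega$. It maximizes $\int_\Omega p_1\,dx$ subject to

$$p_i\le\rho_i,\qquad \operatorname{div}q_i=p_i-p_{i+1},\qquad |q_i+\dots+q_j|\le\alpha\quad(i\le j). \tag{2.1}$$

Define the *accumulated flows*

$$w_i=\alpha^{-1}(q_i+\dots+q_{n-1}),\qquad w_n=0 . \tag{2.2}$$

The last condition in (2.1) says that $w(x)$ belongs to

$$D=\{w\in(\mathbb R^m)^n:\ |w_i-w_j|\le1\ \text{ for all } i,j\}.$$

Thus $D$ consists of the configurations of $n$ points of diameter at most one. It is invariant under a common translation of the points.

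For given $w$, the largest flow value is $\int_\Omega\min_i(\rho_i-\alpha\operatorname{div}w_i)\,dx$. The corresponding min-cut problem is the tight relaxation

$$\min_{v_i\ge0,\ \sum v_i=1}\ \int_\Omega\sum_i\rho_iv_i+\alpha\,\Psi(\nabla v_1,\dots,\nabla v_n),\qquad \Psi(\xi)=\max_{w\in D}\ \sum_i\xi_i\cdot w_i , \tag{2.3}$$

where $\Psi$ is defined for $\sum_i\xi_i=0$.

### 2.2. Two results on linear programs

The following results are used in Appendix A.

**Theorem 2.1** (Ben-Tal and Nemirovski [4]). *For $0<\eta<1/2$ there is an explicit system of $O(\log(1/\eta))$ linear inequalities in $(a,b,c)$ and $O(\log(1/\eta))$ auxiliary variables, each inequality having $O(1)$ nonzero coefficients of size $O(1)$, with the following properties. If $\sqrt{a^2+b^2}\le c$, the system is solvable with auxiliary variables in $[0,c]$. If it is solvable, then $\sqrt{a^2+b^2}\le(1+\eta)c$.*

**Theorem 2.2** (Dong, Lee and Ye [6, Theorem 1.1]). *Consider $\min\{c^Tx: Ax=b,\ l\le x\le u\}$ with $k$ variables, where $A$ has full row rank and all data have absolute value at most $B\geq 2$. Suppose that some solution of $Ax=b$ satisfies $l+1\le x\le u-1$. Join two rows of $A$ if both are nonzero in some column, and suppose that a tree decomposition of this graph of width $t$ is given. Then a point $l\le x\le u$ with $|Ax-b|\le\eta$ and value at most $\eta$ above the minimum can be found in $kt^2\log^{O(1)}(kB/\eta)$ expected operations.*

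## 3. A Geometric Formula for the Relaxed Length

Let $m=2$ and $\sum_i\xi_i=0$. Placed head to tail in the order of their angles, the vectors $\xi_i$ bound a convex polygon $P(\xi)$. The polygon may be degenerate. The perimeter of a segment is twice its length.

**Theorem 3.1.** *For $m=2$ and $P=P(\xi)$,*

$$\Psi(\xi)=\frac12\min_{c\in\mathbb R^2}\ \operatorname{per}\operatorname{conv}\big(P\cup(2c-P)\big). \tag{3.1}$$

*Proof.* Let $w\in D$ and $h(d)=\max_iw_i\cdot d$. For a convex polygon $Z$, let $\mathcal L(Z)$ be the sum of $h(e)$ over its counterclockwise edge vectors $e$. This is twice the mixed area of $Z$ and a rotated copy of $\operatorname{conv}\{w_i\}$, so it is monotone under inclusion [17, Section 5.1].

If $Z\supset P$ is centrally symmetric, its edges come in opposite pairs, and $h(e)+h(-e)\le|e|$. Hence

$$\sum_i\xi_i\cdot w_i\le\mathcal L(P)\le\mathcal L(Z)\le\tfrac12\operatorname{per}Z .$$

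This proves "$\le$" in (3.1).

For the converse, number the labels in angular order. The linear functional $(w_i-w_j)_{i<j}\mapsto\sum_i\xi_i\cdot w_i$ has norm $\Psi(\xi)$ with respect to $\max|w_i-w_j|$. By the Hahn–Banach theorem there are vectors $f_{ij}$, $i<j$, with

$$\xi_i=\sum_{j>i}f_{ij}-\sum_{j<i}f_{ji},\qquad\sum_{i<j}|f_{ij}|=\Psi(\xi).$$

The points $\xi_1+\dots+\xi_k=\sum_{i\le k<j}f_{ij}$, whose convex hull is $P$, all lie in the Minkowski sum of segments $Z=\sum_{i<j}[0,f_{ij}]$. This set is convex, is symmetric about some point $c$, and has perimeter $2\Psi(\xi)$. It contains $\operatorname{conv}(P\cup(2c-P))$. ∎

By Cauchy's formula, the perimeter in (3.1) equals $\int_{S^1}\max\{h_P(\theta),\,h_P(-\theta)+2c\cdot\theta\}\,d\theta$, where $h_P$ is the support function of $P$. It is therefore convex in $c$. Once $P$ is known, it can be evaluated in $O(n)$ operations by merging two convex polygons. The formula also shows that $\Psi(\xi)$ equals the simple relaxation $\frac12\sum|\xi_i|$ exactly when $P$ is centrally symmetric.

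## 4. Projection onto the Flow Constraints

**Theorem 4.1.** *Let $m=2$, $U\ge2$ and $0<\varepsilon<1$. Let $|y_i|\le U$ and $U^{-1}\le\omega_i\le U$ for $i=1,\dots,n$, and let $w^*$ minimize*

$$F(w)=\frac12\sum_i\omega_i|w_i-y_i|^2\quad\text{over } D .$$

*A randomized algorithm returns $w\in D$ with $\max_i|w_i-w_i^*|\le\varepsilon$ in $n\log^{O(1)}(nU/\varepsilon)$ expected operations.*

The algorithm keeps a feasible point and a lower bound. From them it builds a relaxation of nearly linear size with a banded structure. If the value of this relaxation is large, the lower bound improves. If it is small, its solution can be repaired to a better feasible point.

Repeated solution of a sparse approximate model is a known strategy; see [2] for submodular problems. Our anchors adapt the rotating calipers method [15], and our groups are in the spirit of coresets for directional width [1].

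### 4.1. Primal and dual energies

After scaling the weights and translating, we may assume $\sum\omega_i=1$ and $\sum\omega_iy_i=0$. Write $\langle a,b\rangle=\sum\omega_i\,a_i\cdot b_i$, with norm $\|\cdot\|$. Call $z$ *centered* if $\sum\omega_iz_i=0$. For centered $z$ put

$$\xi_i=\omega_i(y_i-z_i),\qquad \ell(w)=\Psi(\xi)-\sum_i\xi_i\cdot w_i,\qquad G(z)=\min_{w\in D}\Big\{F(w)-\tfrac12\|w-z\|^2\Big\}.$$

The expression in braces differs from $\ell(w)$ by a constant, and $\min_D\ell=0$. So for every $w\in(\mathbb R^2)^n$,

$$F(w)=G(z)+\ell(w)+\tfrac12\|w-z\|^2 . \tag{4.1}$$

In particular $G(z)\le F(w^*)$. For $w\in D$, strong convexity shows that the *gap* $\Gamma=F(w)-G(z)$ satisfies

$$\tfrac12\|w-w^*\|^2\le\Gamma . \tag{4.2}$$

Let $V=nU/\varepsilon$, $L=\lceil C_0\log_2V\rceil$ and $\tau=2^{-L}$, where $C_0$ is a large absolute constant. The symbol $\nu$ denotes any nonnegative quantity bounded by $(LV)^C\tau$, with an absolute constant $C$ independent of $C_0$. It can be made smaller than any fixed power of $1/V$ by the choice of $C_0$.

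Call $(w,z)$ *admissible* if $w\in D$, $F(w)\le F(0)$, $z$ is centered and $G(z)\ge-1$. Then $\|w\|\le2\|y\|$. Also $\|z\|^2\le\|y\|^2+2$, because $G(z)\le F(0)-\frac12\|z\|^2$. Hence all $|w_i|$, $|z_i|$ and $|\xi_i|$ are at most $V^{O(1)}$. For large $C_0$ we therefore have

$$r_i:=|w_i-z_i|\le2^L .$$

An admissible pair is fixed in Sections 4.2–4.4.

### 4.2. The reduced model

**Groups.** For $d\in\mathbb R^2$ define the depth of label $i$ in direction $d$ by

$$\sigma_i(d)=\max_j\,(w_j-w_i)\cdot d .$$

This function is nonnegative, sublinear and 1-Lipschitz.

Consider a side $\Lambda$ of the square $[-1,1]^2$, a scale $\delta\in\{2^{-L},\dots,2^L\}$, and a label $i$ with $r_i\le\delta$. The set $I=\{d\in\Lambda:\sigma_i(d)\le\delta\}$ is a segment or is empty. If $|I|\ge\tau/2$, choose a longest dyadic subsegment $J=[d_1,d_2]$ of $\Lambda$ contained in $I$, and give label $i$ the *key*

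$$\Big(\delta,\ J,\ \lfloor350\,z_i\cdot d_1/\delta\rfloor,\ \lfloor350\,z_i\cdot d_2/\delta\rfloor\Big).$$

By maximality $|I|<4|J|$. So $I$ is contained in the concentric segment $7J$ of length $7|J|$.

The labels sharing a key form a *group* $M$. Different keys count as different groups. The *arc* $A_M\subset S^1$ of the group is the set of directions of the points of $7J\cap\Lambda$. We write

$$\omega_M=\sum_{i\in M}\omega_i,\qquad z_M=\frac1{\omega_M}\sum_{i\in M}\omega_iz_i,$$

and use the same notation for the means of other vectors. Each label lies in at most $8L+4$ groups. Put $\kappa=1/(8L+5)$.

**Lemma 4.2.** *Each direction lies in $O(L^2)$ of the arcs $A_M$. For every label $i$ and every $\varphi\in S^1$ there is a group $M\ni i$ with $\varphi\in A_M$ and*

$$(z_i-z_M)\cdot\varphi\le\sigma_i(\varphi)+r_i/25+\tau . \tag{4.3}$$

*Proof.* Fix $\delta$ and $J$. For a label using this pair, $z_i\cdot d_k$ is within $\delta+\sqrt2\,r_i\le3\delta$ of $\max_jw_j\cdot d_k$, for $k=1,2$. So the pair occurs in $O(1)$ keys. There are $O(L)$ scales and $O(L)$ possible lengths $|J|>\tau/8$. For each length, a point of the boundary of the square lies in $O(1)$ segments $7J$. This proves the first claim.

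Let $d$ be the positive multiple of $\varphi$ on a side $\Lambda$. Let $\delta$ be the smallest scale with $\delta\ge\max\{2\sigma_i(d),r_i\}$, so that $\delta\le4\sigma_i(d)+2r_i+\tau$. The corresponding segment $I$ contains all points of $\Lambda$ within $\delta/2$ of $d$. Thus $|I|\ge\tau/2$, and $i$ belongs to a group $M$ with $d\in7J$.

For $j\in M$, the linear function $d'\mapsto(z_i-z_j)\cdot d'$ is bounded in absolute value by $\delta/350$ at both ends of $J$, hence by $\delta/50$ on $7J$. Averaging over $j$ gives $(z_i-z_M)\cdot d\le\delta/50$. Dividing by $|d|\ge1$ gives (4.3). ∎

**Anchors.** A direction has *level* $k$ if its angle is a multiple of $2\pi2^{-k}$. Let $\theta_i$ be a direction of level $L$ nearest to the direction of $\xi_i$, arbitrary if $\xi_i=0$. Then

$$\big|\xi_i-|\xi_i|\theta_i\big|\le\pi\tau|\xi_i| .$$

For each $k=2,\dots,L$, put into a set $\Theta_i$ all directions of level $k$ within angle $8\pi2^{-k}$ of $\theta_i$. This set has $O(L)$ elements, and it contains $\theta_i$ and the four axis directions. Let $\Theta=\bigcup_i\Theta_i$. For $\theta\in\Theta$, let $A_\theta$ be the closed arc through $\theta$ which joins its two neighbors in $\Theta$.

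**The model.** The unknowns are points of $\mathbb R^2$: a point $u_i$ for each label, a point $b_M$ for each group, and an *anchor* $a_\theta$ for each $\theta\in\Theta$. The points $b_M$ and $a_\theta$ are called *hubs*, with arcs $A_M$ and $A_\theta$. The constraints are

$$(a_\theta-a_{\theta'})\cdot\theta\ge0\qquad\text{if $\theta'$ is a neighbor of $\theta$ in }\Theta, \tag{4.4}$$

$$(a_\theta-u_i)\cdot\theta\ge0\qquad\text{if }\theta\in\Theta_i, \tag{4.5}$$

$$|c-c'|\le1\qquad\text{if $c,c'$ are hubs whose arcs satisfy }A\cap(-A')\ne\emptyset . \tag{4.6}$$

The energy to be minimized is

$$E=\ell(u)+\frac\kappa2\,Q,\qquad Q=\|u-z\|^2+\sum_M\omega_M|b_M-z_M|^2 . \tag{4.7}$$

Every $\tilde w\in D$ has a feasible *lift*. Take $u=\tilde w$ and $b_M=\tilde w_M$, and let $a_\theta$ be a point $\tilde w_j$ maximizing $\tilde w_j\cdot\theta$. Then (4.4) and (4.5) are immediate, and (4.6) holds because all hubs lie in $\operatorname{conv}\{\tilde w_j\}$.

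For a feasible point of the model define

$$H(\varphi)=\max\{c\cdot\varphi:\ c\text{ is a hub whose arc contains }\varphi\},\qquad\gamma_i=(a_{\theta_i}-u_i)\cdot\theta_i\ge0 .$$

By (4.6),

$$H(\varphi)+H(-\varphi)\le1\qquad(\varphi\in S^1). \tag{4.8}$$

**Lemma 4.3.** *Every feasible point satisfies $|u_i-a_\theta|\le\sqrt2$ for all $i$ and $\theta$, and*

$$u_i\cdot\varphi\le H(\varphi)+\gamma_i+18\tau\qquad(\varphi\in S^1), \tag{4.9}$$

$$0\le\sum_i|\xi_i|\gamma_i\le\ell(u)+\nu . \tag{4.10}$$

*Proof.* Fix $\varphi$ and travel from $\varphi$ to $-\varphi$ along either half circle. Let $\theta,\theta'$ be successive elements of $\Theta$ met on the way, and let $e=a_\theta-a_{\theta'}$. By (4.4), $e\cdot\theta\ge0\ge e\cdot\theta'$. Either $\theta'=-\varphi$, or $\theta=s\varphi+t\theta'$ with $s>0$ and $t\ge0$. In both cases $e\cdot\varphi\ge0$.

So the values $a_\theta\cdot\varphi$ are nonincreasing along both half circles. Their maximum $h(\varphi)=\max_\theta a_\theta\cdot\varphi$ is therefore attained at an anchor whose arc contains $\varphi$, and at $a_\varphi$ itself if $\varphi\in\Theta$. In particular $h\le H$, and (4.8) shows that the anchors have diameter at most one. By (4.5) in the axis directions, $u_i$ lies in their bounding box. This gives $|u_i-a_\theta|\le\sqrt2$.

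Since $(a_{\theta_i})_{i=1}^n\in D$,

$$\ell(u)\ge\sum_i\xi_i\cdot(a_{\theta_i}-u_i)\ge\sum_i|\xi_i|\,(\gamma_i-\sqrt2\,\pi\tau),$$

which proves (4.10).

For (4.9), consider $g(d)=\max_\theta(a_\theta-u_i)\cdot d$. This function is sublinear and $\sqrt2$-Lipschitz. It is nonnegative on $\Theta_i$, and $g(\theta_i)=\gamma_i$. Since $h\le H$, it suffices to prove $g(\varphi)\ge-\gamma_i-18\tau$. Let $\beta$ be the angle between $\varphi$ and $\theta_i$.

- If $\beta<4\pi\tau$, the Lipschitz bound gives $g(\varphi)\ge-18\tau$.
- If $\beta=\pi$, then $0=g(0)\le g(\varphi)+\gamma_i$.
- Otherwise choose $k$ with $\beta/4<2\pi2^{-k}\le\beta/2$, so that $2\le k\le L$. The arc from $\varphi$ to the bisector of $\varphi$ and $\theta_i$ contains a direction of level $k$. This direction belongs to $\Theta_i$ and is a positive multiple of $\varphi+t\theta_i$ for some $t\in[0,1]$. Hence $0\le g(\varphi+t\theta_i)\le g(\varphi)+\gamma_i$. ∎

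By (4.10), $E\ge\frac\kappa2Q-\nu$ on the feasible set. The zero point is feasible, with energy at most $V^{O(1)}$. Together with $|u_i-a_\theta|\le\sqrt2$, this shows that the minimum $E^*$ is attained, that $E^*\ge-\nu$, and that all coordinates of a minimizer are bounded by $(LV)^{O(1)}$.

**Proposition 4.4.** *The reduced model can be constructed, and a feasible point with $E\le E^*+\tau^2$ can be found, in $nL^{O(1)}$ expected operations.*

The proof is given in Appendix A.

### 4.3. Improving the lower bound

Given a feasible point of the model, set

$$z_i'=z_i+\kappa\Big[(u_i-z_i)+\sum_{M\ni i}(b_M-z_M)\Big], \tag{4.11}$$

and let $z^+$ be $z'$ minus its weighted mean.

**Proposition 4.5.** *If $E\le E^*+\tau^2$, then $G(z^+)\ge G(z)+E^*-\nu$.*

*Proof.* First take an exact minimizer, and let $d=z'-z$. The bracket in (4.11) has at most $1/\kappa$ terms, so the Cauchy–Schwarz inequality gives $\|d\|^2\le\kappa Q$.

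Let $\tilde w\in D$. The first-order optimality condition in the direction of the lift of $\tilde w$ reads

$$\ell(\tilde w)-\ell(u)+\kappa\langle u-z,\tilde w-u\rangle+\kappa\sum_M\omega_M(b_M-z_M)\cdot(\tilde w_M-b_M)\ge0 .$$

By (4.11) this is equivalent to

$$\ell(\tilde w)+\langle d,\tilde w-z\rangle\ge\ell(u)+\kappa Q .$$

The inequality holds for all translates of $\tilde w$, and $\ell$ is translation invariant. So $d$ is centered and $z^+=z'$. By (4.1),

$$F(\tilde w)-\tfrac12\|\tilde w-z'\|^2=G(z)+\ell(\tilde w)+\langle d,\tilde w-z\rangle-\tfrac12\|d\|^2\ge G(z)+E^* .$$

Thus $G(z')\ge G(z)+E^*$.

Now let $(\hat u,\hat b)$ come from a feasible point with $E\le E^*+\tau^2$. Strong convexity gives

$$\frac\kappa2\Big(\|\hat u-u\|^2+\sum_M\omega_M|\hat b_M-b_M|^2\Big)\le\tau^2 .$$

So the two vectors (4.11) differ by at most $\sqrt2\,\tau$ in norm, and centering does not increase this distance. The minimum defining $G$ may be restricted to centered elements of $D$, which have norm at most one. Hence $G$ is $V^{O(1)}$-Lipschitz on the bounded region concerned, and the loss is at most $\nu$. ∎

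### 4.4. Improving the feasible point

The points $u_i$ need not have diameter at most one. The next lemma removes a violation by moving each point in proportion to its own share of it.

**Lemma 4.6.** *Suppose that $x_i\in\mathbb R^2$, $e_i\ge0$ and $|x_i-x_j|\le1+e_i+e_j$ for all $i,j$. In $O(n)$ operations one can find $x'\in D$ with $|x_i'-x_i|\le5e_i$ for all $i$.*

*Proof.* In each coordinate, the intervals of radius $\frac12+e_i$ around the $x_i$ intersect pairwise, so they have a common point. Take the resulting point of the plane as the origin. Then $|x_i|\le\sqrt2(\frac12+e_i)$.

Put $t_i=1/(1+7e_i)$ and $x_i'=t_ix_i$. Then $|x_i'|\le1/\sqrt2$ and $|x_i'-x_i|=7e_i|x_i'|\le5e_i$. If $e_i\ge e_j$, then $0\le t_j-t_i\le7e_it_it_j$, and so

$$|x_i'-x_j'|\le t_i|x_i-x_j|+(t_j-t_i)|x_j|\le t_i\big(1+2e_i+7e_i/\sqrt2\big)\le1 .\qquad∎$$

**Proposition 4.7.** *From any feasible point of the model, with energy $E$, one can compute in $O(nL)$ operations a point $w'\in D$ with*

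$$F(w')-G(z)\le\frac34\,\Gamma+\frac{64}\kappa\,E+\nu .$$

*Proof.* Let $e_i=\min\{e_i',e_i''\}$, where

$$e_i'=\gamma_i+18\tau,\qquad e_i''=|u_i-z_i|+\max_{M\ni i}|b_M-z_M|+\frac{r_i}{25}+\tau .$$

For every $\varphi\in S^1$ we have

$$u_i\cdot\varphi\le H(\varphi)+\sigma_i(\varphi)+e_i .$$

With $e_i'$ in place of $e_i$, this follows from (4.9) and $\sigma_i\geq0$. With $e_i''$, it follows from (4.3) and $b_M\cdot\varphi\le H(\varphi)$. By (4.8),

$$(u_i-u_j)\cdot\varphi\le1+\sigma_i(\varphi)+\sigma_j(-\varphi)+e_i+e_j .$$

On the other hand, $w\in D$ and the definition of the depth give

$$(w_i-w_j)\cdot\varphi\le1-\sigma_i(\varphi)-\sigma_j(-\varphi).$$

The depths cancel when the two inequalities are averaged. So $\bar w=(w+u)/2$ satisfies $|\bar w_i-\bar w_j|\le1+e_i/2+e_j/2$. Lemma 4.6 gives $w'\in D$ with $|w_i'-\bar w_i|\le\frac52e_i$.

We estimate the linear term of (4.1) with $e'$ and the quadratic term with $e''$. By (4.10),

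$$\ell(w')\le\tfrac12\ell(w)+\tfrac12\ell(u)+\tfrac52\sum_i|\xi_i|e_i'\le\tfrac12\ell(w)+3\ell(u)+\nu .$$

Next, $\sum_i\omega_i\max_{M\ni i}|b_M-z_M|^2\le\sum_M\omega_M|b_M-z_M|^2$. Hence

$$\begin{aligned}\|w'-z\|&\le\tfrac35\|w-z\|+3\|u-z\|+\tfrac52\Big(\sum_M\omega_M|b_M-z_M|^2\Big)^{1/2}+\tfrac52\tau\\&\le\tfrac35\|w-z\|+4\sqrt Q+3\tau ,\end{aligned}$$

and therefore $\frac12\|w'-z\|^2\le\frac38\|w-z\|^2+32Q+\nu$. Adding the two estimates, and using (4.1) and $\ell(w)\ge0$, we obtain

$$F(w')-G(z)\le\tfrac34\Gamma+3\ell(u)+32Q+\nu .$$

Since $\ell(u)\ge-\nu$, we have $3\ell(u)+32Q\le64E/\kappa+\nu$. ∎

### 4.5. The projection algorithm

> **Algorithm 1. Projection onto $D$**
>
> Start from $w=0$ and $z=y$. Repeat $\lceil512L/\kappa\rceil$ times:
>
> - Build the reduced model for $(w,z)$ and solve it as in Proposition 4.4.
> - Compute $z^+$ from (4.11) and $w'$ from Proposition 4.7.
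> - Replace $z$ by $z^+$. If $F(w')<F(w)$, replace $w$ by $w'$.

*Proof of Theorem 4.1.* The initial pair is admissible, with $G(y)=0$. In each of the $O(L^2)$ rounds, $F$ does not increase and $G$ decreases by at most $\nu$. So every pair is admissible when $C_0$ is large.

If $E^*\ge\kappa\Gamma/512$, Proposition 4.5 shows that the next gap is at most $(1-\kappa/512)\Gamma+\nu$. Otherwise Proposition 4.7 shows that it is at most $\frac78\Gamma+\nu$, which implies the same bound. After the last round,

$$\Gamma\le e^{-L}F(0)+512\,\nu/\kappa\le(LV)^{O(1)}2^{-L}.$$

The normalized weights are at least $1/(nU^2)$. So (4.2) gives $\max_i|w_i-w_i^*|\le\varepsilon$ for large $C_0$. The total cost is $nL^{O(1)}$. ∎

**Remark 4.8.** The projection in [3] uses the Euclidean norm of the layer flows $q_i$. For $\alpha=1$ it minimizes $\frac12\sum_i|w_i-w_{i+1}-\bar q_i|^2$ over $D$. On vectors with $\sum w_i=0$, this quadratic has condition number at most $n^2$. Suppose the accelerated projected gradient method solves its projection subproblems to accuracy $\eta$ in value. After $k$ steps its error is then $O((1-1/n)^k\Gamma_0+n^4\eta)$, where $\Gamma_0$ is the initial error [16, Proposition 4]. Theorem 4.1 therefore computes this projection, for $|\bar q_i|\le U$, in $n^2\log^{O(1)}(nU/\varepsilon)$ expected operations. The algorithm of the next section does not need it.

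## 5. Max-Flow Algorithm

We allow any linear discretization of the gradient. The labeling $v$ is given at nodes $x'$, the flow $w$ is given on cells $x$, and

$$\nabla_hv_i(x)=\sum_{x'}c_{xx'}v_i(x'),\qquad c_{xx'}\in\mathbb R^m,\qquad\sum_{x'}c_{xx'}=0 .$$

The weight $\alpha$ and the cell sizes are absorbed in $c_{xx'}$ and $\rho$. Let $N$ be the number of nonzero vectors $c_{xx'}$, and assume that each node and each cell occurs in one of them. Put $S=\sum|c_{xx'}|$. For forward differences on a unit pixel grid, $N$ is proportional to the number of pixels and $S=O(\alpha N)$.

The cut and flow energies are

$$E^{\rm cut}(v)=\sum_{x',i}\rho_i(x')v_i(x')+\sum_x\Psi(\nabla_hv(x)),$$

$$E^{\rm flow}(w)=\sum_{x'}\min_i\Big(\rho_i(x')+\sum_xc_{xx'}\cdot w_i(x)\Big).$$

Let $Z$ be the set of pairs $\zeta=(v,w)$ in which each $v(x')$ is a probability vector and each $w(x)$ lies in $D_0=\{w\in D:w_n=0\}$. On $Z$ we have $|w_i(x)|\le1$ and $E^{\rm flow}(w)\le E^{\rm cut}(v)$.

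**Theorem 5.1.** *Let $0<\varepsilon<1/2$, $U\ge2$ and $\sum_{x'}\max_i|\rho_i(x')|\le US$. For $m=2$, a pair $(v,w)\in Z$ with*

$$E^{\rm cut}(v)-E^{\rm flow}(w)\le\varepsilon S$$

*can be computed in $(Nn/\varepsilon)\log^{O(1)}(NnU/\varepsilon)$ expected operations. For fixed $m\ge3$ the same holds with $Nn/\varepsilon$ replaced by $Nn/\varepsilon+N(\log n/\varepsilon)^{O(m)}$.*

The Euclidean diameter of $D_0$ grows like $\sqrt n$, and it enters the usual iteration bound for primal-dual methods. To avoid this factor we use Nesterov's dual extrapolation [12] with Sherman's regularizer [18], and solve the subproblems by alternating minimization as in [8, 18]. We include the short analysis because our constraint set is different. The $w$-steps are weighted projections, which is why Theorem 4.1 allows weights.

Scale so that $S=1$, and define

$$R(v,w)=\sum_{x,x',i}|c_{xx'}|\;v_i(x')\big(|w_i(x)|^2+8\log v_i(x')\big),\qquad g(v,w)=(\rho+\nabla_h^Tw,\ -\nabla_hv).$$

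On $Z$ we have $-8\log n\le R\le1$. Let $\delta=\varepsilon/64$, and let $\mathcal O(s)$ denote a point which maximizes $s\cdot\zeta-R(\zeta)$ over $Z$ to within $\delta$.

> **Algorithm 2. Max-flow algorithm for the tight relaxation**
>
> Set $s_0=0$ and $T=\lceil16(1+8\log n)/\varepsilon\rceil$. For $t=0,\dots,T-1$:
>
> - Compute $\zeta_t=\mathcal O(s_t)$ and $\zeta_t'=\mathcal O(s_t-g(\zeta_t)/8)$.
> - Set $s_{t+1}=s_t-g(\zeta_t')/8$.
>
> Return the average of the $\zeta_t'$.

*Proof of Theorem 5.1.*

**Step 1: convexity of $R$.** For two points of $Z$, let a bar denote their mean and a dot half their difference. Put $\Delta(\zeta,\zeta')=R(\zeta)+R(\zeta')-2R(\bar\zeta)$. We suppress the indices $x,x',i$.

A term $v|w|^2$ contributes $2\bar v|\dot w|^2+4\dot v\,\bar w\cdot\dot w\ge\bar v|\dot w|^2-4\dot v^2/\bar v$ to this difference. A term $v\log v$ contributes at least $\dot v^2/\bar v$. Here $0/0=0$. Hence

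$$\Delta\ge\sum|c|\Big(\bar v|\dot w|^2+\frac{4\dot v^2}{\bar v}\Big)\ge4\sum|c|\,|\dot v|\,|\dot w| . \tag{5.1}$$

For three points, use index 1 for the pair $(\zeta,\zeta')$ and index 2 for $(\zeta',\zeta'')$. If $v\le3v'$, then $\bar v_1\le4\bar v_2$, and so $|\dot v_1||\dot w_2|\le\dot v_1^2/\bar v_1+\bar v_2|\dot w_2|^2$. If $v>3v'$, then $|\dot v_1|\ge\bar v_1/2$, and so $|\dot v_1||\dot w_2|\le2\dot v_1^2/\bar v_1$. The same reasoning applies with the indices exchanged. By (5.1),

$$\begin{aligned}(g(\zeta)-g(\zeta'))\cdot(\zeta''-\zeta')&\le4\sum|c|\big(|\dot v_1||\dot w_2|+|\dot v_2||\dot w_1|\big)\\&\le8\big(\Delta(\zeta,\zeta')+\Delta(\zeta',\zeta'')\big).\end{aligned} \tag{5.2}$$

**Step 2: convergence.** Write $f_s(\zeta)=s\cdot\zeta-R(\zeta)$ and $R^*(s)=\max_Zf_s$. Comparing $\zeta=\mathcal O(s)$ with its midpoint with any $\tilde\zeta\in Z$ gives

$$f_s(\tilde\zeta)\le f_s(\zeta)-\Delta(\zeta,\tilde\zeta)+2\delta . \tag{5.3}$$

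Let $\zeta''$ maximize $f_{s_{t+1}}$. Apply (5.3) first at $s_t-g(\zeta_t)/8$ with $\tilde\zeta=\zeta''$, and then at $s_t$ with $\tilde\zeta=\zeta_t'$. This gives

$$\begin{aligned}R^*(s_{t+1})\le{}&R^*(s_t)-\tfrac18g(\zeta_t')\cdot\zeta_t'+4\delta\\&+\tfrac18(g(\zeta_t)-g(\zeta_t'))\cdot(\zeta''-\zeta_t')-\Delta(\zeta_t,\zeta_t')-\Delta(\zeta_t',\zeta'').\end{aligned}$$

The second line is nonpositive by (5.2). Sum over $t$ and use $R^*(s_T)\ge f_{s_T}(\zeta)$. For every $\zeta\in Z$ we get

$$\frac1T\sum_tg(\zeta_t')\cdot(\zeta_t'-\zeta)\le\frac{8(1+8\log n)}T+32\delta\le\varepsilon .$$

Let $(\hat v,\hat w)$ be the output. The left side equals $(\rho\cdot\hat v+w\cdot\nabla_h\hat v)-(\rho\cdot v+\hat w\cdot\nabla_hv)$. Its maximum over $\zeta=(v,w)\in Z$ is $E^{\rm cut}(\hat v)-E^{\rm flow}(\hat w)$.

**Step 3: computing $\mathcal O(s)$.** We minimize $\Phi=-f_s$ alternately in $w$, to accuracy $\delta'=\delta/8$, and exactly in $v$. The $v$-step is a normalized exponential at each node and costs $O(Nn)$.

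Let $(v,w)$ be the point after a $w$-step. Take bars and dots with respect to $(v,w)$ and a minimizer, whose value is $\Phi^*$. By (5.1),

$$\Phi(\bar v,w)-\Phi(v,w)-\Phi(\bar v,\bar w)+\Phi(v,\bar w)=\sum|c|\,(\bar v-v)(|w|^2-|\bar w|^2)\le\Delta/2 .$$

Moreover $\Phi(v,w)\le\Phi(v,\bar w)+\delta'$, and $\Phi(\bar v,\bar w)=\frac12(\Phi(v,w)+\Phi^*)-\Delta/2$. Therefore

$$\Phi(\bar v,w)-\Phi^*\le\tfrac12\big(\Phi(v,w)-\Phi^*\big)+\delta' .$$

So each alternation halves the error, up to an additive $2\delta'$. The initial error is $O(TU)$, and $O(\log(TU/\varepsilon))$ alternations suffice.

**Step 4: the $w$-step.** In each cell we must minimize over $D_0$ a function

$$\phi(w)=\sum_{i<n}\big(\omega_i|w_i|^2-s_i\cdot w_i\big),\qquad\omega_i=\sum_{x'}|c_{xx'}|v_i(x').$$

The sum of $\mu_i=\omega_i+|s_i|$ over all labels and cells is at most $T+1$.

Let $m=2$ and $\eta=\delta'/(3N)$. Increase each $\omega_i$ by $\eta/n$, which increases $\phi$ by at most $\eta$ on $D_0$. With the new weights put $B=\sum_{i<n}(2\omega_i+|s_i|)$. For $w\in D$, let $\tilde w\in D_0$ be its translate by $-w_n$. By convexity,

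$$\phi(\tilde w)\le\phi(w)+B|w_n|\le\phi(w)+\frac{B^2}{4\eta}|w_n|^2+\eta .$$

It therefore suffices to minimize $\phi(w)+B^2|w_n|^2/(4\eta)$ over $D$ to accuracy $\eta$, and then to translate. After completing squares, this is the problem of Theorem 4.1, with parameters polynomial in $NnT$. This proves the bound for $m=2$.

Let $m\ge3$. Set $w_i=0$ whenever $\mu_i=0$. For the other labels, round $(\omega_i,s_i)/\mu_i$ to a grid of mesh $\eta$, keeping the first coordinate nonnegative. This changes the total objective by at most $(1+\sqrt m)(T+1)\eta$, which is below $\delta'/4$ for a suitable $\eta$ of order $\varepsilon/T$.

Labels rounded to the same grid point now have proportional costs. Moving them all to the best of their positions preserves feasibility and does not increase the objective. They can therefore be merged into one label. This leaves $O(\eta^{-m-1})$ labels per cell, and the ellipsoid method solves the remaining problem to accuracy $\delta'/(2N)$ in $\eta^{-O(m)}\log^{O(1)}N$ operations. This gives the second bound. ∎

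## 6. Conclusions and Future Topics

For planar images, the quadratic number of constraints in the tight relaxation does not force quadratic work. The energy is given by the geometric formula (3.1). The projection in the accumulated flows can be computed to high accuracy at nearly linear cost. The discretized relaxation can be solved to gap $\varepsilon S$ with $Nn/\varepsilon$ expected operations, up to logarithmic factors.

The high-accuracy projection depends on the cyclic order of directions in the plane, and we do not know whether Theorem 4.1 holds for $m=3$. We also do not know whether the bound of Remark 4.8 can be made nearly linear. The same diameter constraint occurs in the convex relaxation of the piecewise smooth Mumford–Shah model [14], where Algorithm 1 may be useful. A practical implementation would need smaller constants and a simpler solver for the reduced model.

## Appendix A. Solution of the Reduced Model

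We prove Proposition 4.4. The constant $\Psi(\xi)$ in $E$ does not affect the minimization and need not be computed.

**Construction.** The convex hull of the $w_i$ takes $O(n\log n)$ operations. It gives the breakpoints of the convex piecewise linear function $\max_jw_j\cdot d$ on each side of the square. Each segment $I$ is then found by binary search, and the groups and $\Theta$ are found by sorting.

There are $O(nL)$ hubs. By Lemma 4.2, each direction lies in $O(L^2)$ of their arcs. If $A$ meets $-A'$, then one of these two arcs contains an endpoint of the other. So there are $O(nL^3)$ constraints (4.6), and a sweep around the circle lists them.

**Ordering.** Identify opposite directions, so that directions form a circle $[0,\pi)$. Give each constraint and each term of the energy a location on this circle:

- a constraint (4.4) is located at $\theta$;
- the constraints (4.5) and the energy term of $u_i$ are located at $\theta_i$;
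- a constraint (4.6) is located at a point of $A\cap(-A')$;
- the energy term of $b_M$ is located at a point of $A_M$.

Sort these items by location, keeping those that involve the same $u_i$ consecutive.

The items involving $b_M$ are located in $A_M$. Let $k\ge2$ be the least level of $\theta$. The items involving $a_\theta$ are located in the union of $A_\theta$ and the arc of radius $8\pi2^{-k}$ around $\theta$. Call these arcs the *ranges* of the hubs. Each point lies in $O(L^2)$ ranges, because each level contributes $O(1)$ of the additional arcs.

A hub which occurs on both sides of a position in the sorted list has a range containing either the location of that position or the point $0$. Hence only $O(L^2)$ variables occur on both sides of any position.

**Reduction to a linear program.** Each square $a^2$ in the energy is replaced by a new variable $t$ with $\sqrt{(2a)^2+(t-1)^2}\le t+1$. Replace these cones and the constraints (4.6) by the systems of Theorem 2.1, with accuracy $2^{-O(L)}$. Each item becomes a block of $O(L)$ consecutive rows with its own auxiliary variables. Restrict all variables to a box of size $(LV)^{O(1)}$, centered at zero, which contains a minimizer and its auxiliary variables.

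Give each occurrence of a variable its own copy. Tie it to the preceding copy by an equation, inserted just before the row in which it occurs. Add to each row the difference of two new nonnegative variables with a sufficiently large upper bound, so that all rows become equations. Charge a penalty $2^{C_1L}$ on those new variables which measure a violation, where $C_1$ is a large constant.

The resulting matrix has full row rank and $nL^{O(1)}$ columns. Setting the copies to zero and choosing the new variables suitably gives the interior point required by Theorem 2.2. Each column occurs in at most three rows, and $O(L^2)$ columns occur on both sides of any position. Let the $t$-th bag consist of row $t$ and all earlier rows which share a column with a row of index at least $t$. These bags form a path decomposition of width $O(L^2)$.

Theorem 2.2 solves this program to accuracy $2^{-O(L)}$ in $nL^{O(1)}$ expected operations. The unpenalized objective is bounded by $(LV)^{O(1)}$ on the box, so the penalized variables sum to at most $(LV)^{O(1)}2^{-C_1L}$. Errors accumulate along the copies by at most a factor equal to the number of rows. With $C_1$ large enough and both accuracies small enough, we obtain a point which violates (4.4)–(4.6) by at most $\tau^6$ and has $E\le E^*+\tau^6$.

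**Exact feasibility.** The point $a_\theta=\theta/4$, $u_i=b_M=0$ satisfies every constraint with margin at least $\tau^2$, because distinct directions of $\Theta$ are at least $2\pi\tau$ apart. Take the convex combination which gives weight $\tau^4$ to this point and weight $1-\tau^4$ to the computed one. It is feasible, and its energy is at most $E^*+(LV)^{O(1)}\tau^4\le E^*+\tau^2$. ∎

## References

[1] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *J. ACM*, 51:606–635, 2004.

[2] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu. Decomposable submodular function minimization via maximum flow. In *ICML*, 2021. arXiv:2103.03868.

[3] E. Bae, J. Yuan, X.-C. Tai, and Y. Boykov. A fast continuous max-flow approach to non-convex multilabeling problems. UCLA CAM report, 2010.

[4] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26:193–205, 2001.

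[5] A. Chambolle, D. Cremers, and T. Pock. A convex approach to minimal partitions. *SIAM J. Imaging Sci.*, 5:1113–1158, 2012.

[6] S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. In *STOC*, 2021. arXiv:2011.05365.

[7] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Anal. Mach. Intell.*, 25:1333–1336, 2003.

[8] A. Jambulapati, A. Sidford, and K. Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. In *NeurIPS*, 2019.

[9] G. Lawlor and F. Morgan. Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms. *Pacific J. Math.*, 166:55–83, 1994.

[10] J. Lellmann, D. Breitenreicher, and C. Schnörr. Fast and exact primal-dual iterations for variational problems in computer vision. In *ECCV*, 2010.

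[11] J. Lellmann and C. Schnörr. Continuous multiclass labeling approaches and algorithms. *SIAM J. Imaging Sci.*, 4:1049–1096, 2011.

[12] Y. Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. *Math. Program.*, 109:319–344, 2007.

[13] T. Pock, A. Chambolle, D. Cremers, and H. Bischof. A convex relaxation approach for computing minimal partitions. In *CVPR*, 2009.

[14] T. Pock, D. Cremers, H. Bischof, and A. Chambolle. An algorithm for minimizing the Mumford–Shah functional. In *ICCV*, 2009.

[15] F. P. Preparata and M. I. Shamos. *Computational Geometry: An Introduction*. Springer, 1985.

[16] M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In *NIPS*, 2011.

[17] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

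[18] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *STOC*, 2017.

[19] C. Zach, D. Gallup, J.-M. Frahm, and M. Niethammer. Fast global labeling for real-time stereo using multiple plane sweeps. In *VMV*, 2008.

[20] C. Zach, C. Häne, and M. Pollefeys. What is optimized in convex relaxations for multilabel problems: connecting discrete and continuously inspired MAP inference. *IEEE Trans. Pattern Anal. Mach. Intell.*, 36:157–170, 2014.
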